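# How many walkers make Hit-and-Run geometry-independent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ensemble hit-and-run on a convex body in $\mathbb R^n$ when the number $N$ of walkers may be much smaller than $n$. Walkers move one at a time, along either the difference of two other walkers or a uniformly random direction. Let $\lambda_1\ge\dots\ge\lambda_n$ be the covariance eigenvalues, and let $d(\kappa)=\sum_l\lambda_l/(\lambda_l+\kappa)$. If $N\le n^2$, $\kappa\ge\lambda_n$ and $d(\kappa)\le cN$, the ensemble mixes from a warm start in $O(n^2\min(\lambda_1,\kappa)/\lambda_n)$ updates per walker. If $d(\kappa)\ge100N$, every rule that chooses a direction from the other walkers needs $\Omega(n^2\min(\lambda_1,\kappa)/\lambda_{\lceil n/2\rceil})$ updates per walker on some hyperrectangle with this spectrum. When the median and smallest eigenvalues are comparable, the bounds match up to constant factors in time and in ensemble size. We also show that exactly $k+2$ walkers are needed for our algorithm to have a warm-start mixing bound independent of the $k$ longest axes.

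## 1 Introduction

Random walks have been the main tool for sampling convex bodies since [1]. Their speed depends on the shape of the body, so the body is usually rounded first. An ensemble sampler instead lets the walkers describe the shape to each other.

The note [2] proposes hit-and-run along the difference of two other walkers. It states an $O(n^4)$ warm-start estimate for an idealized dynamics whose directions come from exact uniform samples, conditional on a convexity conjecture. That dynamics models an infinite ensemble. A finite ensemble sees only part of the shape, and we ask how much of the geometry $N$ walkers can remove.

**Hit-and-run and its variants** Hit-and-run mixes in $O^*(n^2R^2/r^2)$ steps from a warm start, where $r$ and $R$ are the inner and outer radii [3, 4]. Nearly quadratic bounds for isotropic bodies appear in [5, 6]. Kook and Vempala [7] bound the spectral gap through the Poincaré constant. With the proof of the KLS conjecture [8], their theorem gives relaxation time $O(n^2\lambda_1/\lambda_n)$.

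**Ensemble MCMC and small ensembles** Differences of walkers are used in adaptive direction sampling [9], differential evolution [10], affine-invariant samplers [11] and ensemble slice sampling [12]. Geometric ergodicity of ensemble Langevin dynamics is proved in [13]. These moves never leave the affine hull of the ensemble, so by themselves they require $N>n$. Remedies include using past states [14], regularizing the ensemble covariance [15], and restricting the ensemble moves to a chosen subspace [16]. For ensemble Kalman updates, the required ensemble size is known to be an effective dimension [17]. We know of no corresponding mixing theorem for ensemble MCMC.

**Other geometric methods for convex bodies** Liu, Peng, Stepin and Tang [18] show that rounding takes $\tilde\Theta(n^3)$ membership queries. They also give a kinetic sampler that uses $\tilde O(n^2\sqrt{\lambda_1/\lambda_n})$ queries from a warm start. We do not improve the query complexity of rounding. Our subject is a fixed Markov chain that stores only its walkers and has no preprocessing or step size.

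**Contribution** We analyze the interacting chain with finitely many walkers. It differs from the algorithm of [2] in two ways. Walkers move one at a time, which makes the product of uniform laws stationary. Half of the directions are uniformly random, which allows $N\le n$.

- Theorem 1 shows that, from a warm start and for $N\le n^2$, the ensemble replaces $\lambda_1$ in the single-walker bound by any $\kappa\ge\lambda_n$ with $d(\kappa)\le cN$.
- Theorem 2 gives a lower bound for every direction rule. It matches Theorem 1, up to constants in time and in $N$, when $\lambda_{\lceil n/2\rceil}=O(\lambda_n)$.
- Theorem 3 shows that, from a warm start, $k+2$ walkers remove the $k$ longest axes at polynomial cost, while $k+1$ do not.
- Proposition 1 shows that for $N\le n-2$ the spectral gap is not geometry-independent, even with only one long axis.

For example, let $\lambda_l=(n/l)^a$ with fixed $a>1$, and let $N\le cn$. The worst-case warm-start mixing time is then of order $n^2(n/N)^a$ updates per walker. The speed-up is superlinear: the total work falls as the ensemble grows.

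## 2 Preliminary

Let $K\subset\mathbb R^n$ be a convex body, with $n\ge2$. Let $\pi$ be its uniform law and $\Sigma$ its covariance. The *effective dimension* at level $\kappa>0$ is

$$d(\kappa)=\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}.$$

For a positive definite matrix $B$ and $v\in\mathbb C^n$, write $|v|_B=(v^*Bv)^{1/2}$. Put $\|x\|_*=|x|_{\Sigma^{-1}}$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$. The constants $c,C$ are positive and universal unless stated otherwise.

**Algorithm 1** Ensembled Hit-and-Run with isotropic directions

**Require:** convex body $K$; walkers $X^1,\dots,X^N\in K$ with $N\ge3$; number of sweeps $T$.

**for** $t=1,\dots,NT$ **do**

1. Choose $i$ uniformly from $\{1,\dots,N\}$.
2. With probability $1/2$, set $h\leftarrow g$. Otherwise set $h\leftarrow X^j-X^k$, for a uniform pair of distinct indices $j,k\ne i$.
3. Replace $X^i$ by a uniform point of $(X^i+\mathbb Rh)\cap K$.

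**end for**

A *sweep* is $N$ updates, and $X_t$ is the ensemble after $t$ updates. A starting law is *$M$-warm* if it is at most $M\pi^N$. The algorithm commutes with translations and dilations. In all proofs of upper bounds we therefore assume that $\pi$ is centered and $\lambda_n=1$.

A *direction rule* replaces step 2 by any law on nonzero directions that depends on $i$ and on the other walkers. It may also depend on the eigenvalues, but it has no other access to $K$.

For a function $f$ on $K$, let $r_hf$ be $f$ minus its average over the chord with direction $h$. Extend it by zero outside $K$, and set $r_0f=0$. On $K^N$, let $r^i_h$ act on walker $i$.

For any direction rule, the operator $P$ of one update is an average of conditional expectations. It is therefore self-adjoint on $L^2(\pi^N)$, with $0\preceq P\preceq I$. Its Dirichlet form per sweep is

$$\mathcal E(f)=N\langle f,(I-P)f\rangle=\sum_i\mathbb E|r_h^if(X_0)|^2=N\,\mathbb E\big(f(X_0)-f(X_1)\big)_+^2,\tag{1}$$

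where $X_0\sim\pi^N$. We write $\mathcal E_i$ for the $i$-th summand.

We use the following known results.

**(F1)** A real log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$ [19]. For polynomials of degree at most two in a log-concave vector, the $L^4$ and $L^2$ norms are comparable [20].

**(F2)** For centered $K$, we have $\{\|x\|_*\le1\}\subset K\subset\{\|x\|_*\le n+1\}$ [21].

**(F3)** For smooth $F$, we have $\operatorname{Var}_\pi F\le C\int|\nabla F|_\Sigma^2\,d\pi$ [8]. For centered $K$ this gives $\pi(\|x\|_*>\sqrt n+t)\le Ce^{-ct}$.

**(F4)** By [7, Theorem 1.1], (F2) and (F3), we have $\operatorname{Var}_\pi f\le Cn^2(\lambda_1/\lambda_n)\,\mathbb E\|r_gf\|^2_{L^2(\pi)}$.

**(F5)** Let $\hat\Gamma$ be the empirical second moment of $m$ independent copies of a centered log-concave vector with covariance $\Gamma$. Put $r=\operatorname{tr}\Gamma/\|\Gamma\|$. If $m\ge Cr$, then $\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{r/m}$ with probability at least $1-Ce^{-cm^{1/4}}$ [22].

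**(F6)** Let $G$ have probability at least $1/2$ in a product of $m$ probability spaces, and let $q\ge2$ be an integer. Outside a set of probability $2^qq^{-m/2}$, each point $x$ admits $y^1,\dots,y^q\in G$ such that $x_j\in\{y^1_j,\dots,y^q_j\}$ for at least $m/2$ indices $j$ [23, Section 3.1].

We also use symmetrization, contraction and the Efron–Stein inequality [24].

## 3 A Road Map

For the upper bound, we freeze all walkers but one. When $d(\kappa)\le cN$, the frozen walkers detect every axis of variance well above $\kappa$ (Lemma 1). The isotropic directions take care of the other axes.

The main difficulty is that there are few ensemble directions. The method of [7] loses a factor $n$ for a coordinate basis, and a short list of differences causes the same problem. We use the fact that both endpoints of a difference lie in $K$. This lets us rebuild a smoothed gradient from finite differences taken inside $K$ (Lemma 2). Lemma 3 turns this into a bound for one walker, and tensorization gives Theorem 1.

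For the lower bound, we follow the linear span of the walkers. A rule that does not know the orientation of the body can change this span only through an isotropic component of its direction. The short sides of the body force that component to be small. The angle between the span and the longest axis therefore changes slowly.

## 4 Ensembled Hit-and-Run with Few Walkers

Fix $\kappa\ge1$ and put $S=\Sigma+\kappa I$, so that $I\preceq\Sigma\preceq S\preceq2\kappa\Sigma$. Consider $m$ pairs $(x_j,x_j')$ of points of $K$, with differences $h_j=x_j-x_j'$. For $J\subset\{1,\dots,m\}$, write $\langle a_j\rangle=m^{-1}\sum_{j\in J}a_j$.

Let $0<w<1$, $L\ge1$ and $\eta=(w/32)^2$. The list is *$(w,L)$-good* if some $J$ satisfies both

$$H:=\langle h_jh_j^{\mathsf T}\rangle+\kappa I\succeq w^2S\tag{2}$$

and, for all real $v$ with $|v|_S\le1$,

$$\big\langle((x_j\cdot v)^2-L^2)_++((x_j'\cdot v)^2-L^2)_+\big\rangle\le\eta.\tag{3}$$

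**Lemma 1.** *For every $B\ge1$ there are $w,L,c,m_0$, depending only on $B$, with the following property. If $m\ge m_0$ and $d(\kappa)\le cm$, then a list formed from $2m$ independent samples of $\pi$ is $(w,L)$-good with probability at least $1-e^{-Bm}$.*

*Proof.* We use the small-ball method [25] and then amplify the probability. Put $q=\lceil e^{4B}\rceil$ and $w=1/(48q)$. By (F1), we can choose $L$ so that $\mathbb E((x_j\cdot v)^2-L^2)_+\le\eta/(4q)$ whenever $|v|_S\le1$.

Let $G$ be the event on which the following two conditions hold.

- (i) If $|v|_S=1$ and $\kappa|v|^2\le1/2$, then $|h_j\cdot v|\le2w$ for at most $m/(4q)$ indices.
- (ii) Inequality (3) holds with $J=\{1,\dots,m\}$ and with $\eta/q$ in place of $\eta$.

The vector $S^{-1/2}x_j$ has covariance at most $I$, with trace $d(\kappa)$. For an $\ell$-Lipschitz function $\psi$, symmetrization and contraction give

$$\mathbb E\sup_{|v|_S\le1}\Big|\frac1m\sum_j\psi(x_j\cdot v)-\mathbb E\psi(x_1\cdot v)\Big|\le C\ell\sqrt{d(\kappa)/m}.$$

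The same bound holds for $x_j'$ and $h_j$.

In (i), the variable $h_j\cdot v$ has variance $2|v|_\Sigma^2\ge1$, so its density is at most one. Choose a $1/w$-Lipschitz function $\psi$ between the indicators of $[-2w,2w]$ and $[-3w,3w]$. Its mean is at most $6w=1/(8q)$.

For (ii), write $(t^2-L^2)_+=t^2-\min(t^2,L^2)$. The second term is $2L$-Lipschitz. For the first, append an independent standard Gaussian coordinate to $S^{-1/2}x_j$ and apply (F5). The resulting uniform deviation is $C\sqrt{(d(\kappa)+1)/m}$. Hence $\mathbb P(G)\ge1/2$ when $c$ is small and $m_0\ge q$ is large.

Now apply (F6), and let $J$ be the set of matched indices. The failure probability is at most $2^qq^{-m/2}\le e^{-Bm}$. Adding (ii) over the $q$ lists gives (3).

For $v$ as in (i), at least $m/2-m/4$ indices in $J$ have $|h_j\cdot v|>2w$. Thus $\langle(h_j\cdot v)^2\rangle\ge w^2$. Every other $v$ with $|v|_S=1$ has $\kappa|v|^2>1/2\ge w^2$. This proves (2). ∎

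For the next two lemmas, fix a $(w,L)$-good list. Norms of functions on $\mathbb R^n$ are taken in $L^2(dx/|K|)$, and the Fourier transform is unitary. Put

$$D(f)=\mathbb E\|r_gf\|^2+\frac1m\sum_{j=1}^m\|r_{h_j}f\|^2,\qquad\Lambda=\frac{L^2\sqrt\kappa}{w^2}.$$

Define $\Phi\ge0$ by

$$\Phi^2=\mathbb E|\widehat{r_gf}|^2+\frac1m\sum_{j=1}^m|\widehat{r_{h_j}f}|^2,$$

so that $\|\Phi\|^2=D(f)$. Let $b(t)=\min(nt,1,1/t)$ and $\beta(t)=\sum_{p\ge0}2^{-p}b(2^{-p}t)$. Then

$$\beta\le2,\qquad\int_0^\infty\beta(t)\,\frac{dt}t\le C\log n.\tag{4}$$

Finally, let $Y=\sum_{p\ge1}2^{-p}Y_p$, where the $Y_p$ are independent samples of $\pi$. This vector lies in $K$, is centered, and has covariance $\Sigma/3$.

**Lemma 2.** *Let $f\in C_c^\infty(\mathbb R^n)$ and $0<s<1/2$. There is a vector field $V_s$ on $\mathbb R^n$ such that $V_s(y)=\mathbb E\nabla f(y+sY)$ for almost every $y\in(1-2s)K$, and*

$$|\hat V_s(\xi)|_\Sigma\le\frac{C\Lambda}s\,\beta(s|\xi|_\Sigma)\,\Phi(\xi).\tag{5}$$

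*Proof.* Put $\alpha=w/(32L^2\sqrt\kappa)$ and write $t=s|\xi|_\Sigma$. For any scalars $z_j$, duality and Cauchy–Schwarz give

$$|H^{-1}\langle h_jz_j\rangle|_H\le\langle|z_j|^2\rangle^{1/2}.\tag{6}$$

*Step 1: an approximate identity.* Define an operator on vector fields by

$$T_sV(y)=H^{-1}\Big[\kappa V(y)+\Big\langle h_j\int_0^1\big(x_j\cdot V(y+u\alpha sx_j)-x_j'\cdot V(y+u\alpha sx_j')\big)\,du\Big\rangle\Big].$$

It uses only the values of $V$ in $y+\alpha sK$. Let $E_s=I-T_s$, and let $\phi(a)=\int_0^1(1-e^{iua})\,du$, so that $|\phi(a)|\le\min(2,|a|/2)$. The Fourier symbol of $E_s$ sends $v$ to

$$H^{-1}\big\langle h_j\big(\phi(\alpha s\xi\cdot x_j)\,x_j\cdot v-\phi(\alpha s\xi\cdot x_j')\,x_j'\cdot v\big)\big\rangle.$$

By (3), $\langle(\xi\cdot x_j)^2\rangle\le2L^2|\xi|_S^2\le4\kappa L^2|\xi|_\Sigma^2$. Applying (3) once more gives

$$\big\langle|\phi(\alpha s\xi\cdot x_j)|^2\,|x_j\cdot v|^2\big\rangle\le(4\eta+L^4\alpha^2\kappa t^2)\,|v|_S^2.$$

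For complex $v$, add the bounds for its real and imaginary parts. The same estimate holds for $x_j'$. By (2) and (6), the symbol of $E_s$ has operator norm at most $1/8+t/16$ with respect to $|\cdot|_H$.

Let $Q_sV(y)=\mathbb EV(y+sY_1)$. The density of $s\xi\cdot Y_1$ is unimodal and at most $1/t$. Integration by parts bounds the symbol of $Q_s$ by $\min(1,2/t)$. Hence the symbol of $Q_sE_s$ has norm at most $1/4$ at every frequency.

*Step 2: an exact identity.* Let $\Omega_sV(y)=\mathbb EV(y+sY)$. The scalar operators $\Omega_s$ commute with the operators $E_s$, and $\Omega_s=Q_{s/2}\Omega_{s/2}$. Therefore

$$\Omega_s=\Omega_sT_{s/2}+Q_{s/2}E_{s/2}\Omega_{s/2}.$$

Put $s_p=2^{-p}s$ and $B_p=Q_{s_p}E_{s_p}$. Iterating, we obtain

$$\Omega_s=\sum_{p\ge0}B_1\cdots B_p\,\Omega_{s_p}T_{s_{p+1}}.\tag{7}$$

The series converges in $L^2$ operator norm by Step 1. Each term, evaluated at $y$, uses only values in $y+(1+\alpha)sK\subset y+2sK$. For $y$ in the interior of $(1-2s)K$, these points lie in the interior of $K$.

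*Step 3: replacing $f$ by its residuals.* On a gradient, the integrals in $T_s$ can be evaluated:

$$T_s\nabla f(y)=H^{-1}\Big[\kappa\nabla f(y)+\frac1{\alpha s}\big\langle h_j\big(f(y+\alpha sx_j)-f(y+\alpha sx_j')\big)\big\rangle\Big].$$

In the interior of $K$, we have $\nabla f=\mathbb E[g\,\partial_gf]=\mathbb E[g\,\partial_g(r_gf)]$ as distributions. This use of Gaussian directions comes from [7]. When $y+\alpha sx_j$ and $y+\alpha sx_j'$ lie in $K$, they lie on one chord with direction $h_j$. So $f$ may be replaced by $r_{h_j}f$ in the difference.

Make both replacements, and call the resulting distribution on $\mathbb R^n$ by the name $W_s$. Define

$$V_s=\sum_{p\ge0}B_1\cdots B_p\,\Omega_{s_p}W_{s_{p+1}}.$$

By Step 2, this series agrees term by term with (7) applied to $\nabla f$ on the interior of $(1-2s)K$.

For unit $u$, we have $\mathbb E|u\cdot g|^2(\xi\cdot g)^2\le3|\xi|^2$. Since $H\succeq\kappa I$, the Gaussian part of $\hat W_s$ has $H$-norm at most $\sqrt{3\kappa}\,|\xi|\Phi$. For the other part, use (6) and the bound $|\xi\cdot h_j|\le2(n+1)|\xi|_\Sigma$ from (F2). Together these give

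$$|\hat W_s(\xi)|_H\le\frac{t+\min(2,nt)}{\alpha s}\,\Phi(\xi).$$

The operator $\Omega_s$ contains the factors $Q_{s/2}$ and $Q_{s/4}$, so its symbol is at most $C(1+t)^{-2}$. The $p$-th term of $\hat V_s$ therefore has $H$-norm at most

$$\frac C{\alpha s}\,2^{-p}\,b(2^{-p}t)\,\Phi(\xi).$$

Sum over $p$ and use $|v|_\Sigma\le|v|_H/w$. ∎

**Lemma 3.** *For every $f\in L^2(\pi)$ and $R\ge1$,*

$$\inf_{a\in\mathbb R}\int_{\|x\|_*\le R}(f-a)^2\,d\pi\le C\Lambda^2(n^2+R^2\log^2n)\,D(f).$$

*In particular, $\operatorname{Var}_\pi f\le C\Lambda^2n^2\log^2n\;D(f)$.*

*Proof.* Both sides are continuous in $L^2(\pi)$, so we may take $f\in C_c^\infty(\mathbb R^n)$. Let $Y'$ be an independent copy of $Y$. For $0<s\le\bar s:=1/(6n)$, put

$$F_s(x)=\mathbb Ef\big((1-3s)x+sY+sY'\big).$$

Note that $(1-3s)^{-n}\le2$. If $x\in K$, then $(1-3s)x+sY\in(1-2s)K$. Lemma 2 and the symmetry between $Y$ and $Y'$ give, on $K$,

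$$\nabla F_s(x)=(1-3s)\,\mathbb EV_s\big((1-3s)x+sY\big),$$

$$\partial_sF_s(x)=\mathbb E\big[(2Y-3x)\cdot V_s\big((1-3s)x+sY\big)\big].$$

The first formula, (F3) and (5) imply

$$\operatorname{Var}_\pi F_{\bar s}\le C\Lambda^2n^2D(f).\tag{8}$$

To integrate the second formula, we use the Fourier argument from Durán's analysis of the Bogovskii operator [26]. Suppose that $|\hat G_s(\xi)|\le s^{-1}\beta(s|\xi|_\Sigma)\Phi(\xi)$ in some Hilbert norm. We claim that, uniformly in $0<\delta<\bar s$,

$$\Big\|\int_\delta^{\bar s}G_s\big((1-3s)\,\cdot\,\big)\,ds\Big\|\le C\log n\,\|\Phi\|.\tag{9}$$

Write $\xi_s=\xi/(1-3s)$. The Fourier transform of the integral is at most $2\int\beta(s|\xi_s|_\Sigma)\Phi(\xi_s)\,ds/s$. By (4) and Cauchy–Schwarz, its square is at most

$$C\log n\int\beta(s|\xi_s|_\Sigma)\,\Phi(\xi_s)^2\,\frac{ds}s.$$

Integrate in $\xi$, change variables to $\xi_s$, and use (4) again. This proves (9).

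Apply (9) to $\mathbb EV_s(\cdot+sY)$ and to $\mathbb E[Y\cdot V_s(\cdot+sY)]$. Both have Fourier transform bounded by $|\hat V_s|_\Sigma$, the second because $\mathbb EYY^{\mathsf T}\preceq\Sigma$. Since $|x\cdot v|\le\|x\|_*|v|_\Sigma$, we obtain

$$\int_{\|x\|_*\le R}(F_{\bar s}-F_\delta)^2\,d\pi\le C\Lambda^2R^2\log^2n\;D(f).$$

Let $\delta\to0$ and combine with (8). For the last assertion, take $R=n+1$. ∎

The next lemma is the standard use of a weak Poincaré inequality [27]. Write $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 4.** *Let $T_0\ge1$, $M\ge1$ and $0<\varepsilon<1$. Suppose that every bounded $f$ satisfies*

$$\operatorname{Var}_{\pi^N}f\le T_0\,\mathcal E(f)+(\varepsilon/M)^2(\operatorname{osc}f)^2.$$

*Then, from any $M$-warm start, the total variation distance to $\pi^N$ is at most $\varepsilon$ after $T\ge2T_0\log(M/\varepsilon)$ sweeps.*

*Proof.* The density $p_t$ of $X_t$ stays in $[0,M]$. Let $v_t=\operatorname{Var}p_t$. Since $P^2\preceq P$, we have $v_{t+1}\le v_t-\mathcal E(p_t)/N$. Hence

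$$v_{t+1}-\varepsilon^2\le\Big(1-\frac1{NT_0}\Big)(v_t-\varepsilon^2).$$

As $v_0\le M$, this gives $v_{NT}\le2\varepsilon^2$. The total variation distance is at most $\sqrt{v_{NT}}/2$. ∎

We can now prove the upper bound. Part (b) treats independent initialization, as in [2], where the joint density may be exponentially large in $N$.

**Theorem 1.** *For every $A\ge1$ there are $c,C>0$, depending only on $A$, such that the following holds for Algorithm 1 on every convex body. Let $3\le N\le n^2$, and let $\kappa\ge\lambda_n$ satisfy $d(\kappa)\le cN$. Put*

$$T_*=n^2\,\frac{\min(\lambda_1,\kappa)}{\lambda_n}.$$

*(a) Let $0<\varepsilon<1$ and $M/\varepsilon\le e^{A\min(N,\sqrt n)}$. From any $M$-warm start, the ensemble is within total variation $\varepsilon$ of $\pi^N$ after $T\ge CT_*\log(M/\varepsilon)$ sweeps.*

*(b) Suppose that the walkers start independently from a law $\nu\le e^A\pi$. Write $X^{-i}$ for the walkers other than $i$. For every $i$ and every integer $T\ge1$,*

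$$\frac1{NT}\sum_{t<NT}\big\|\operatorname{Law}(X_t^i,X_t^{-i})-\pi\otimes\operatorname{Law}(X_t^{-i})\big\|_{TV}\le C\sqrt{\frac{T_*\log^2n}T}+2e^{-AN}.$$

For fixed $M$ and $\varepsilon$, the restriction in (a) is met by taking $A=1+\log(M/\varepsilon)$.

*Proof.* First suppose that $\kappa<\lambda_1$. Then $d(\kappa)>1/2$, so a small choice of $c$ forces $N$ to be as large as we need. Put $m=\lfloor N/4\rfloor\ge N/5$ and apply Lemma 1 with $B=15A$. Under $\pi^N$, a list of $m$ disjoint pairs of walkers is good except with probability $e^{-3AN}$. For such a list, $\Lambda^2\le C\kappa$.

(a) Split the labels into two halves $I_1,I_2$, and fix $m$ disjoint pairs in each. Let $G_1,G_2$ be the events that the two lists are good.

Write the variance as half the mean squared difference between two independent ensembles. Pass from one ensemble to the other by replacing first $I_1$ and then $I_2$. This gives

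$$\operatorname{Var}f\le2\,\mathbb E[\mathbf 1_{G_2}\operatorname{Var}_{I_1}f]+2\,\mathbb E[\mathbf 1_{G_1}\operatorname{Var}_{I_2}f]+e^{-3AN}(\operatorname{osc}f)^2.$$

By Efron–Stein, each block variance is at most the sum of the expected one-walker variances.

Take $R=C\sqrt n$, with $C$ so large that (F3) gives $4N\pi(\|x\|_*>R)\le e^{-2A\sqrt n}$. When the list in the opposite half is good, Lemma 3 gives

$$\operatorname{Var}_if\le C\kappa n^2D_i(f)+\pi(\|x\|_*>R)\,(\operatorname{osc}f)^2.$$

Here $D_i$ is $D$ acting on walker $i$, with the pairs from the opposite half.

Average over all permutations of the labels. For fixed $i$, each pair becomes a uniform pair of other walkers, so $\mathbb ED_i$ averages to $2\mathcal E_i$. We conclude that

$$\operatorname{Var}f\le C\kappa n^2\,\mathcal E(f)+e^{-2A\min(N,\sqrt n)}(\operatorname{osc}f)^2.$$

Lemma 4 now applies.

(b) We have $p_t\le e^{AN}$ and $\operatorname{Ent}p_0\le AN$. Convexity of entropy, followed by the inequality $\operatorname{Ent}p\ge\operatorname{Var}\sqrt p$ on each chord, gives

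$$\operatorname{Ent}p_t-\operatorname{Ent}p_{t+1}\ge\mathcal E(\sqrt{p_t})/N=\mathcal E_i(\sqrt{p_t}).$$

The equality holds because the walkers are exchangeable. So the average of $\mathcal E_i(\sqrt{p_t})$ over $t<NT$ is at most $A/T$.

Choose $m$ disjoint pairs among the other walkers. At time $t$, this list is bad with probability at most $e^{AN}e^{-3AN}$. On that event use $\operatorname{Var}_i\sqrt{p_t}\le\mathbb E_ip_t$. On its complement use Lemma 3. Averaging over the choice of pairs gives

$$\mathbb E_{\pi^N}\operatorname{Var}_i\sqrt{p_t}\le C\kappa n^2\log^2n\;\mathcal E_i(\sqrt{p_t})+e^{-2AN}.$$

The total variation distance in (b) is at most

$$\big\|\sqrt{p_t}-\sqrt{\mathbb E_ip_t}\big\|_{L^2(\pi^N)}\le\big(2\,\mathbb E_{\pi^N}\operatorname{Var}_i\sqrt{p_t}\big)^{1/2}.$$

Average over $t$ and apply Jensen's inequality.

If $\kappa\ge\lambda_1$, use (F4) in place of Lemma 3. There is then no bad event. Part (a) follows from Efron–Stein and Lemma 4, and part (b) follows as above. ∎

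## 5 A Lower Bound for Every Direction Rule

In this section assume that $d(\kappa)\ge100N$, so that $n\ge100N$. Normalize $\lambda_{\lceil n/2\rceil}=1$, and take

$$K=\prod_{l=1}^n\big[-\sqrt{3\lambda_l},\sqrt{3\lambda_l}\big].$$

Call the coordinates $l>n/2$ *short*. Put

$$\mu_l=\min(\lambda_l,\kappa),\qquad\tau=\sum_{2\le l\le n/2}\mu_l.$$

The $\mu_l$ decrease, and their sum is at least $\kappa d(\kappa)$. Hence $\tau\ge\kappa(d(\kappa)/3-1)\ge30N\kappa$.

If $\kappa<1$, replace it by $1$. Then $\tau=\lfloor n/2\rfloor-1\ge30N$, and the desired lower bound only becomes stronger. From here on we use only $n\ge100N$, $\kappa\ge1$ and $\tau\ge30N\kappa$.

View the ensemble as an $n\times N$ matrix, and multiply row $l$ by $\sqrt{\mu_l/\lambda_l}\le1$. Let $y\in\mathbb R^N$ be the resulting first row. Let $Z$ consist of the resulting rows $2,\dots,\lfloor n/2\rfloor$, divided by $\sqrt\tau$. Let $\sigma$ be the smallest singular value of $Z$. Our slow statistic is

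$$\Psi=\max_{|Zv|=1}y\cdot v=\big(y^{\mathsf T}(Z^{\mathsf T}Z)^{-1}y\big)^{1/2}.$$

Invertible column operations leave $\Psi$ unchanged, so it depends only on the span of the walkers.

**Lemma 5.** *Under $\pi^N$, we have $\mathbb E\sigma^{-6}\le C$. For every real $a$, we have $\mathbb P(|\Psi-a|\ge c\sqrt{\mu_1})\ge c$.*

*Proof.* Put $m=\tau/\kappa\ge30N$. For a unit vector $v$, we have $|Zv|^2=\tau^{-1}\sum_l\zeta_l^2$. The $\zeta_l$ are independent and log-concave, with variances $\mu_l$. As weighted sums of independent centered uniform variables, they are sub-Gaussian with variance proxies $\mu_l$.

By (F1) and concavity of the logarithm, for $\theta>0$,

$$\mathbb Ee^{-\theta\zeta_l^2}\le\int_{-1/2}^{1/2}e^{-\theta\mu_lu^2}du\le(1+c\theta\mu_l)^{-1/2}\le(1+c\theta\kappa)^{-\mu_l/(2\kappa)}.$$

Taking $\theta=1/(\delta^2\kappa)$ gives $\mathbb P(|Zv|\le\delta)\le(C\delta)^m$.

We also have $\mathbb Ee^{\zeta_l^2/(4\kappa)}\le e^{\mu_l/(2\kappa)}$. A $1/2$-net of the sphere then gives, for $t\ge2$,

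$$\mathbb P(\|Z\|\ge2t)\le5^Ne^{m/2-t^2m/4}\le e^{-t^2}.$$

On the event $\|Z\|\le1/\delta$, use a $\delta^2$-net. For all sufficiently small $\delta$,

$$\mathbb P(\sigma\le\delta)\le(3/\delta^2)^N(C\delta)^{30N}+e^{-1/(4\delta^2)}\le\delta^{10}.$$

This proves the moment bound. It also shows that $cI\preceq(Z^{\mathsf T}Z)^{-1}\preceq CI$ with probability at least $1/2$.

Fix such a $Z$, and write $B=(Z^{\mathsf T}Z)^{-1}$. The row $y$ is independent of $Z$ and has independent uniform entries. Therefore

$$\operatorname{Var}(\Psi^2\mid Z)=\mu_1^2\Big(\tfrac45\sum_iB_{ii}^2+2\sum_{i\ne j}B_{ij}^2\Big)\ge cN\mu_1^2.$$

By (F1) and Paley–Zygmund, two independent copies of $y$ give values of $\Psi^2$ that differ by at least $c\sqrt N\mu_1$ with probability at least $c$. Both values of $\Psi$ are at most $C\sqrt{N\mu_1}$, so they then differ by at least $c\sqrt{\mu_1}$. At least one of them is at half that distance or more from $a$. ∎

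Call a direction rule *symmetric* if its law is invariant under every orthogonal map that fixes all the other walkers.

**Lemma 6.** *Every symmetric direction rule satisfies $\mathcal E(\Psi)\le C/n^2$.*

*Proof.* Update walker $i$ of a stationary ensemble, and let $U$ be the span of the other walkers. By symmetry, we may generate the component of the direction in $U^\perp$ by rescaling the projection of an independent Gaussian $g$. Thus

$$h=u+\theta g,\qquad u\in U,\quad\theta\ge0.$$

Given the other walkers, $(u,\theta,g)$ is independent of $X^i$.

The new position is $X^i+th$ for some $t$. After a column operation, the new value $\Psi'$ is the value obtained by replacing $X^i$ with $X^i+sg$, where $s=t\theta$.

*The size of $s$.* Let a bar denote restriction to the short coordinates, and let $\Theta$ be the $\ell_1$ distance from $\bar g$ to $\bar U$. Then $\|\bar h\|_1\ge\theta\Theta$.

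Let $\mathcal G$ be generated by $(u,\theta,g)$ and by all coordinates of the ensemble except $\bar X^i$. The short sides have length less than $4$. Given $\mathcal G$, the chord therefore reaches parameter $a>0$ or $-a$ with probability at most $2e^{-a\|\bar h\|_1/4}$. Hence

$$\mathbb E[|s|^p\mid\mathcal G]\le C\Theta^{-p}\qquad(p=2,4).\tag{10}$$

The codimension $k$ of $\bar U$ is at least $n/4$. Project the $\ell_1$ ball of radius $\delta n$ onto $\bar U^\perp$. By Carathéodory's theorem, the image is covered by at most $4^n$ simplices with a vertex at the origin. Each has volume at most $(\delta n)^k/k!$. Given the ensemble, it follows that

$$\mathbb P(\Theta\le\delta n)\le(C\delta)^k,\qquad\mathbb E\Theta^{-8}\le Cn^{-8}.\tag{11}$$

*The change of $\Psi$.* Let $v$ attain the maximum defining $\Psi$. Then $|v|\le1/\sigma$ and $\Psi\le|y|/\sigma\le\sqrt\tau/\sigma$.

Let $\gamma$ consist of the coordinates $2,\dots,\lfloor n/2\rfloor$ of $g$, multiplied by the factors $\sqrt{\mu_l/\lambda_l}$. Replacing $X^i$ with $X^i+sg$ lowers $y\cdot v$ by at most $|sv_ig_1|$. It changes $|Zv|$ to at most

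$$1+\frac{|sv_i|\,|Zv\cdot\gamma|}{\sqrt\tau}+\frac{s^2v_i^2|g|^2}{2\tau}.$$

Use $v$ as a trial vector for $\Psi'$. Since $\Psi'\ge0$ and $\tau\ge1$, we get

$$(\Psi-\Psi')_+\le|sv_i|\Big(|g_1|+\frac{|Zv\cdot\gamma|}\sigma\Big)+\frac{s^2v_i^2|g|^2}\sigma.$$

Apart from $s$, every factor on the right is $\mathcal G$-measurable. Given the ensemble, $Zv\cdot\gamma$ is Gaussian with variance at most one. Apply (10), and then integrate over $g$ using (11) and Cauchy–Schwarz:

$$\mathbb E(\Psi-\Psi')_+^2\le\frac C{n^2}\,\mathbb E\big[v_i^2(1+\sigma^{-2})+v_i^4\sigma^{-2}\big].$$

Sum over $i$, and use $|v|\le1/\sigma$, Lemma 5 and (1). ∎

**Theorem 2.** *There are universal constants $c>0$ and $\varepsilon_0\in(0,1/4)$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_n>0$, $N\ge3$ and $\kappa>0$ satisfy $d(\kappa)\ge100N$. For every direction rule, there are a rotated hyperrectangle with these covariance eigenvalues and a $2$-warm start such that the total variation distance to $\pi^N$ exceeds $\varepsilon_0$ after $T$ sweeps, whenever*

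$$T\le c\,n^2\,\frac{\min(\lambda_1,\kappa)}{\lambda_{\lceil n/2\rceil}}.$$

*Proof.* Run the rule on $OK$, where $O$ is orthogonal, and map the chain back to $K$. Averaging the resulting rules over a Haar-distributed $O$ gives a symmetric rule. The Dirichlet form is linear in the rule. By Lemma 6, some $O$ therefore has $\mathcal E(\Psi)\le C/n^2$. Fix it.

Since $I-P^t\preceq t(I-P)$, the stationary chain satisfies

$$\mathbb E\big(\Psi(X_{NT})-\Psi(X_0)\big)^2\le2T\,\mathcal E(\Psi)\le CT/n^2.$$

Let $a$ be a median of $\Psi$. By Lemma 5, after replacing $\Psi$ by $-\Psi$ if necessary, we have $\pi^N(\Psi\ge a+c\sqrt{\mu_1})\ge3\varepsilon_0$.

Start from $\pi^N$ conditioned on $\{\Psi\le a\}$. This law is $2$-warm. By Chebyshev's inequality, the event $\{\Psi\ge a+c\sqrt{\mu_1}\}$ has probability at most $CT/(n^2\mu_1)$ after $T$ sweeps. In the stated range, this is at most $\varepsilon_0$. ∎

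For a given spectrum, let $t_N$ be the number of sweeps that Algorithm 1 needs to reach distance $\varepsilon_0$. We take the worst case over bodies with that spectrum and over $2$-warm starts.

**Corollary 1.** *Let $3\le N\le cn$.*

*(a) If $\lambda_{k+1}\le2\lambda_n$ and $N\ge Ck$, then $t_N\asymp n^2\min(\lambda_1/\lambda_n,\,n/N)$.*

*(b) If $\lambda_l=(n/l)^a$ with $a>1$, then $t_N\asymp n^2(n/N)^a$, with constants depending on $a$.*

*In both cases, no direction rule improves the order.*

*Proof.* Normalize $\lambda_n=1$. In both cases $\lambda_{\lceil n/2\rceil}$ is bounded. In (a), we have $n/(1+\kappa)\le d(\kappa)\le k+2n/\kappa$. In (b), for $\kappa\ge1$, we have $\lfloor n\kappa^{-1/a}\rfloor/2\le d(\kappa)\le C_an\kappa^{-1/a}$. Apply Theorems 1 and 2, with $\kappa$ a suitable multiple of $n/N$ or of $(n/N)^a$. ∎

## 6 The Exact Threshold and the Warm Start

If polynomial losses are allowed, the number of walkers needed to remove $k$ axes can be found exactly.

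**Theorem 3.** *Let $1\le k<n$ and $N\ge3$, and consider Algorithm 1.*

*(a) Suppose $N\ge k+2$. On every convex body and from every $M$-warm start, the chain reaches total variation distance $\varepsilon\in(0,1)$ within $(nNM/\varepsilon)^C\,\lambda_{k+1}/\lambda_n$ sweeps.*

*(b) Suppose $N\le k+1$. For every $T$, there are a hyperrectangle with $\lambda_{k+1}=\lambda_n$ and a $2$-warm start for which the distance after $T$ sweeps is at least $1/4$.*

*Proof.* (a) Put $\kappa=\lambda_{k+1}$ and $\delta=(\varepsilon/M)^2/N$. For walker $i$, choose $k+1$ other walkers $x_0,\dots,x_k$, and use the $k$ pairs $(x_j,x_0)$.

Form the $k\times k$ matrix whose rows are the first $k$ coordinates of $\Sigma^{-1/2}h_j$ in an eigenbasis of $\Sigma$. Condition on all the points except $x_j$. By (F1), row $j$ lies within distance $t$ of the span of the other rows with probability at most $2t$. The smallest singular value is at least the least such distance divided by $\sqrt k$. It is therefore at least $\delta/(2k^{3/2})$ with probability at least $1-\delta$.

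Split $v=v'+v''$ into its first $k$ and its remaining coordinates. By (F2), $|h_j\cdot v''|\le2(n+1)\sqrt\kappa\,|v|$. On the event above, with $J=\{1,\dots,k\}$,

$$|v|_S\le|v'|_\Sigma+2\sqrt\kappa\,|v|\le\frac{2k^2}\delta\langle(h_j\cdot v')^2\rangle^{1/2}+2\sqrt\kappa\,|v|\le\frac{Cn^3}\delta\,|v|_H.$$

So (2) holds with $w=c\delta/n^3$. By (F2), condition (3) holds with $L=n+1$.

Each chosen pair is used with probability at least $1/(2N^2)$ when walker $i$ is updated. Efron–Stein and Lemma 3 now give

$$\operatorname{Var}f\le(nN/\delta)^C\kappa\,\mathcal E(f)+N\delta\,(\operatorname{osc}f)^2.$$

Apply Lemma 4.

(b) Take $K=[-R,R]^k\times[-1,1]^{n-k}$, and rescale it to a cube. Project the walkers onto the first $N-1$ coordinates, and let $\Psi$ be the volume of the simplex that they span.

A difference update moves one vertex parallel to the opposite face, so it preserves $\Psi$. An isotropic update moves the first $k$ rescaled coordinates by at most $2|g|/(R|g_n|)$. For fixed $T$, it follows that $\Psi(X_{NT})-\Psi(X_0)\to0$ in probability as $R\to\infty$.

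The stationary law of $\Psi$ has no atoms and does not depend on $R$. Start from $\pi^N$ conditioned on $\Psi$ being below its median. The total variation distance after $T$ sweeps is then at least $1/2-o(1)$. ∎

Finally, the error term in our weak Poincaré inequalities cannot be dropped. Theorems 1 and 3 give warm-start bounds independent of $R$ for the bodies below, but their spectral gaps tend to zero.

**Proposition 1.** *Fix $3\le N\le n-2$, and let*

$$K_R=\{(z,u,v):|u|\le z/R\le1,\ v\in[-1,1]^{n-2}\}.$$

*The covariance eigenvalues are $R^2/18$, $1/6$, and $1/3$ with multiplicity $n-2$. The spectral gap of Algorithm 1 on $K_R$ tends to zero as $R\to\infty$.*

*Proof.* The covariance is diagonal, and direct integration gives its entries. Put $\tilde z=z/\sqrt R$ and $\tilde u=\sqrt R\,u$. The body becomes $\{|\tilde u|\le\tilde z\le\sqrt R\}\times[-1,1]^{n-2}$.

Let $y$ list the $\tilde z$-coordinates of the walkers, and let $Z$ be the $(n-2)\times N$ matrix of their $v$-coordinates. It has full column rank almost everywhere. Define $\Psi$ from $y$ and $Z$ as in Section 5, and put $f=(1-\Psi)_+$.

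The function $f$ is continuous wherever $Z$ has full rank. It does not depend on $R$ or on $\tilde u$, and difference updates preserve it. Since $\Psi\ge|y|/\sqrt{nN}$, it is supported in a fixed bounded set.

In the new coordinates, an isotropic direction is $(g_1/\sqrt R,\sqrt R\,g_2,g_3,\dots,g_n)$. The constraint $|\tilde u|\le\tilde z$ forces the step parameter $t$ to satisfy

$$|t|\big(\sqrt R\,|g_2|-|g_1|/\sqrt R\big)\le2\tilde z.$$

So the change in $(y,Z)$ tends to zero as $R\to\infty$. Let $f'$ be the value of $f$ after one update. By dominated convergence, the Lebesgue integral of $\mathbb E(f-f')_+^2$ tends to zero.

For large $R$, the Lebesgue integral of $f^2$ is a positive constant, while the $\pi^N$-measure of the support of $f$ tends to zero. By (1), $\mathcal E(f)/\operatorname{Var}f\to0$. ∎

## References

[1] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1991.

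[2] *Geometry-independent Hit-and-Run via ensemble sampler*. Manuscript.

[3] L. Lovász. Hit-and-run mixes fast. *Mathematical Programming*, 86, 1999.

[4] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 35, 2006.

[5] Y. Chen and R. Eldan. Hit-and-run mixing via localization schemes. *Discrete & Computational Geometry*, 75, 2026.

[6] R. Zhang. Hit-and-Run mixes as fast as the ball walk. arXiv:2608.13487, 2026.

[7] Y. Kook and S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

[8] P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[9] W. Gilks, G. Roberts, and E. George. Adaptive direction sampling. *The Statistician*, 43, 1994.

[10] C. ter Braak. A Markov chain Monte Carlo version of the genetic algorithm differential evolution. *Statistics and Computing*, 16, 2006.

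[11] J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science*, 5, 2010.

[12] M. Karamanis and F. Beutler. Ensemble slice sampling. *Statistics and Computing*, 31, 2021.

[13] H. Y. Tan and Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326, 2026.

[14] C. ter Braak and J. Vrugt. Differential evolution Markov chain with snooker updater and fewer chains. *Statistics and Computing*, 18, 2008.

[15] B. Leimkuhler, C. Matthews, and J. Weare. Ensemble preconditioning for Markov chain Monte Carlo simulation. *Statistics and Computing*, 28, 2018.

[16] J. Coullon and R. Webber. Ensemble sampler for infinite-dimensional inverse problems. *Statistics and Computing*, 31, 2021.

[17] O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Information and Inference*, 13, 2024.

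[18] Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[20] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[21] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

[22] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024.

[23] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

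[24] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[25] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

[26] R. Durán. An elementary proof of the continuity from $L_0^2(\Omega)$ to $H_0^1(\Omega)^n$ of Bogovskii's right inverse of the divergence. *Revista de la Unión Matemática Argentina*, 53, 2012.

[27] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Weak Poincaré inequalities for Markov chains: theory and applications. *Annals of Applied Probability*, 36, 2026.
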